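# Eviction-Compatibility Is Undecidable for Five-Valued Logics over Infinitely Many Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Guimarães, Ozaki and Ribeiro call a logic *eviction-compatible* if models can always be removed from a finite base with minimal loss, and *reception-compatible* if they can always be added with minimal gain. For a logic given by finite truth tables over finitely many atoms, both properties are decidable. We study such logics over a countably infinite set of atoms. Reception-compatibility remains decidable, but eviction-compatibility becomes $\Sigma^0_1$-complete, already for five truth values. It is undecidable even whether one fixed valuation can be evicted from the empty base, and in the compatible five-valued logics the size of the result has no computable bound. We also classify the two-valued logics. For three and four values, decidability of eviction-compatibility is left open.

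## 1 Introduction

Belief Change (Alchourrón, Gärdenfors, and Makinson 1985) asks an agent to accommodate new information while altering its beliefs as little as possible. Guimarães, Ozaki, and Ribeiro (2023a) consider agents whose beliefs must remain a finite base and whose input is a set of models. *Eviction* removes these models and *reception* adds them. When the exact outcome has no finite base, the agent moves to a closest set of models that has one. A logic is *compatible* with an operation if such a set always exists.

Their general characterisation of compatibility quantifies over all sets of models. They also give a simple test for logics with finitely many inequivalent bases: eviction needs an unsatisfiable base, and reception needs a valid one. Over finitely many atoms, this settles classical logic, the logics of Kleene and Priest, and every other logic given by finite truth tables.

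A finite vocabulary is not always necessary. The same authors show that positive and negative assertions over an infinite signature are eviction-compatible. One may therefore hope to extend the test to all finite-valued logics over infinitely many atoms. These logics are compact, their entailment is decidable, and each finite set of atoms supports only finitely many inequivalent formulae.

We show that such a test exists for reception and cannot exist for eviction. From a counter machine we construct a five-valued logic that is eviction-compatible exactly when the counters of the machine are bounded. Restricting the input does not help: if the counters are unbounded, one fixed valuation cannot be evicted from the empty base. We also prove a matching upper bound. Table 1 collects the results.

| Atoms | Truth values | Eviction | Reception |
|---|---|---|---|
| finitely many | any finite number | decidable | always compatible |
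| infinitely many | 2 | decidable | decidable |
| infinitely many | 3 or 4 | semi-decidable | decidable |
| infinitely many | any fixed $m\ge5$ | $\Sigma^0_1$-complete | decidable |

*Table 1: Deciding compatibility from the truth tables. The first row follows from Guimarães, Ozaki, and Ribeiro (2023a).*

Section 2 fixes notation, and Section 3 characterises both kinds of compatibility. Section 4 treats two and five truth values. We discuss earlier work in Section 5 and open questions in Section 6. All proofs are in the appendix.

## 2 Notation and Background

A *matrix* $\mathbf M$ consists of a finite set $A$ of truth values, a set $D$ of designated values with $\emptyset\ne D\subsetneq A$, and finitely many operations on $A$. These are the *connectives*. They are given by truth tables and may include constants.

Formulae are built from the connectives and the atoms $\mathrm{At}=\{p_1,p_2,\dots\}$. A *base* is a finite set of formulae. The models are the valuations $v:\mathrm{At}\to A$, extended to formulae as usual, and
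$$\mathrm{Mod}(B)=\{v\mid v(\varphi)\in D\text{ for all }\varphi\in B\}.$$
We write $B\models B'$ if $\mathrm{Mod}(B)\subseteq\mathrm{Mod}(B')$, and identify $\varphi$ with $\{\varphi\}$. The sets $\mathrm{Mod}(B)$ are called *finitely representable*, and $\mathrm{FR}$ denotes their collection.

Let $\mathbb M$ be a set of models.

- An *eviction* of $\mathbb M$ from $B$ is a base whose set of models is $\subseteq$-maximal among the members of $\mathrm{FR}$ contained in $\mathrm{Mod}(B)\setminus\mathbb M$.
- A *reception* of $\mathbb M$ into $B$ is a base whose set of models is $\subseteq$-minimal among the members of $\mathrm{FR}$ containing $\mathrm{Mod}(B)\cup\mathbb M$.

The matrix is *eviction-compatible*, respectively *reception-compatible*, if such a base exists for all $B$ and $\mathbb M$.

A base is *over* $V\subseteq\mathrm{At}$ if its atoms lie in $V$. A set of valuations is *determined by* $V$ if membership in it depends only on the values on $V$. We say the same of a formula when its set of models has this property. We use three standard facts.

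**(F1)** For finite $V$, one can compute a finite list of formulae over $V$ that represents all formulae over $V$ up to equivalence, by closing the projections under the connectives. Entailment between bases is decidable.

**(F2)** For any map $\rho:\mathrm{At}\to\mathrm{At}$, a valuation $v$ satisfies $\rho(B)$ iff $v\circ\rho$ satisfies $B$. Hence $\rho$ preserves entailment and unsatisfiability.

**(F3)** Every member of $\mathrm{FR}$ is closed and open in the compact product space $A^{\mathrm{At}}$.

## 3 Characterising Compatibility

### 3.1 Eviction

Fresh atoms can allow every candidate for an eviction to be improved.

**Example 1.** In classical logic, try to evict the all-false valuation from the empty base. A base over $\{p_1,\dots,p_n\}$ that rejects this valuation entails $p_1\vee\dots\vee p_n$. The formula $p_1\vee\dots\vee p_{n+1}$ also rejects it and has more models. So no eviction exists.

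Apart from the lack of an unsatisfiable base, infinite weakening is the only obstacle.

**Proposition 2.** *A matrix is eviction-compatible iff $\emptyset\in\mathrm{FR}$ and $\mathrm{FR}$ contains no infinite strictly increasing sequence.*

Each step of such a sequence may introduce any number of atoms. We can normalise it so that each step introduces at most $|A|^2$. Fix distinct atoms $q_{i,a,b}$ for $i\ge1$ and $a,b\in A$, and put $V_i=\{q_{j,a,b}\mid j\le i\}$. Fix a valuation $\alpha$ with $\alpha(q_{j,a,b})=a$ for all $j,a,b$. Let $\beta_i$ agree with $\alpha$, except that $\beta_i(q_{i,a,b})=b$ for all $a,b$.

**Definition 3.** A *staircase of length $n$* is a sequence of bases $B_1\models\dots\models B_n$ such that each $B_i$ is over $V_i$, is satisfied by $\beta_i$, and is not satisfied by $\alpha$.

**Theorem 4.** *A matrix is eviction-compatible iff it has an unsatisfiable base and, for some $n$, it has no staircase of length $n$. Consequently, eviction-compatibility of matrices is semi-decidable.*

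### 3.2 Reception

For reception, a number of atoms known in advance suffices.

**Theorem 5.** *The following are equivalent for a matrix.*

1. *It is reception-compatible.*
2. *For every finite $V$, every consequence $\varphi$ of a base over $V$ is determined by $V$.*
3. *Condition 2 holds for one set $V$ of $|A|$ atoms and all $\varphi$ over $V$ and $|A|^2$ fixed further atoms.*

*Consequently, reception-compatibility of matrices is decidable.*

**Corollary 6.** *Over infinitely many atoms, no matrix is both eviction-compatible and reception-compatible.*

## 4 Deciding Compatibility: Two Cases

### 4.1 The Case of Two Truth Values

Let $A=\{0,1\}$ and $D=\{1\}$. A connective is *affine* if it is a constant plus a sum of some of its arguments modulo 2. It is *conjunctive* if it is constant or a conjunction of some of its arguments. Call a two-valued matrix *tame* if all its connectives are affine or all are conjunctive.

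**Theorem 7.** *A two-valued matrix is eviction-compatible iff it is tame and has an unsatisfiable base. It is reception-compatible iff it is tame and has no unsatisfiable base. Both conditions are decidable.*

### 4.2 The Case of Five Truth Values

A *counter machine* $\mathcal C$ has three counters, finitely many locations, an initial location $\ell_0$, and finitely many transitions $(\ell,\mathit{op},\ell')$. The operation $\mathrm{inc}_j$ increments counter $j$. The operation $\mathrm{dec}_j$ decrements it and requires it to be positive, and $\mathrm{zero}_j$ requires it to be zero. We number the locations $5,\dots,k$.

A *configuration* $(\ell;n_1,n_2,n_3)$ has *total* $n_1+n_2+n_3$. Reachability always refers to the initial configuration $(\ell_0;0,0,0)$. The machine is *bounded* if the totals of its reachable configurations are bounded.

We first translate $\mathcal C$ into functions of the bits $e_0,\dots,e_k,z_0,\dots,z_3$. Let $\ell$ be a location and $c=(c_1,c_2,c_3)$ a triple of Boolean expressions in these bits. Define
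$$g_\ell[c]=\begin{cases}0&\text{if all the bits are }0,\\ 2&\text{if }(e_1\wedge\dots\wedge e_\ell)\vee\bigvee_{j=1}^3(e_1\wedge\dots\wedge e_j\wedge c_j)\text{ holds},\\ 1&\text{otherwise.}\end{cases}$$
Write $\bar z=(z_1,z_2,z_3)$. Let $\bar z^{+j}$ be $\bar z$ with $z_j$ replaced by $z_j\vee e_0$, and let $\bar z^{0j}$ be $\bar z$ with $z_j$ replaced by $0$.

**Definition 8.** The *rules* $R$ of $\mathcal C$ are the following pairs of functions. There is one start rule, one rule for each transition, and one unlock rule for each location.

| $R$ | $\mathrm{old}_R$ | $\mathrm{new}_R$ |
|---|---|---|
| start | $0$ | $g_{\ell_0}[0,0,0]$ |
| $(\ell,\mathrm{inc}_j,\ell')$ | $g_\ell[\bar z]$ | $g_{\ell'}[\bar z^{+j}]$ |
| $(\ell,\mathrm{dec}_j,\ell')$ | $g_\ell[\bar z^{+j}]$ | $g_{\ell'}[\bar z]$ |
| $(\ell,\mathrm{zero}_j,\ell')$ | $g_\ell[\bar z^{0j}]$ | $g_{\ell'}[\bar z^{0j}]$ |
| unlock at $\ell$ | $g_\ell[z_0\vee z_1,z_2,z_3]$ | the disjunction of all the bits |

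In the next definition, the arguments before a semicolon are *probes*: a connective only sees whether they equal $*$. The arguments after it are *strict*.

**Definition 9.** The matrix $\mathbf M_{\mathcal C}$ has the truth values $0,1,2,*,\bot$, with $D=\{0,1,2\}$. Its connectives are the constants $0$ and $\bot$ and the operations below. In every case not listed, the result is $\bot$.

- $\mathrm{any}(x_1,\dots,x_k;\,)$ is $1$ if some $x_t=*$, and $0$ otherwise.
- $\mathrm{ban}(\,;y)$ is $y$ if $y\in\{0,2\}$.
- $\mathrm{miss}(x;u,y)$ is $0$ if $x\ne*$ and $u=y=0$. If $u=1$ and $y\in\{1,2\}$, it is $y$ when $x=*$ and $2$ when $x\ne*$.
- For each rule $R$ there is a connective
$$f_R(x_0,\dots,x_k;\ z_0,\dots,z_3,\ u_0,\dots,u_k,\ y).$$
Put $e_t=1$ if $x_t=*$, and $e_t=0$ otherwise. The result is $\mathrm{new}_R(e,z)$, provided that
  - **(R1)** $z_0,\dots,z_3\in\{0,1\}$;
  - **(R2)** each $u_t$ equals the disjunction of the $z_j$ and the $e_{t'}$ with $t'\ne t$;
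  - **(R3)** $y=\mathrm{old}_R(e,z)$.

A valuation *marks* the atoms to which it assigns $*$. The formulae that matter compute one of two kinds of function of the set $I$ of marked atoms.

**Definition 10.** Let $T$ be a finite set of atoms. The *key* on $T$ maps $I$ to $0$ if $I\cap T=\emptyset$, and to $1$ otherwise.

A *code* on $T$ is given by distinct atoms $s_1,\dots,s_k\in T$, called selectors, a location $\ell$, and sets $C_1,C_2,C_3\subseteq T\setminus\{s_1,\dots,s_k\}$. It maps $I$ to

- $0$, if $I\cap T=\emptyset$;
- $2$, if $I\supseteq\{s_1,\dots,s_\ell\}$, or $I\supseteq\{s_1,\dots,s_j,p\}$ for some $j\le3$ and $p\in C_j$;
- $1$, otherwise.

The code *represents* the configuration $(\ell;n_1,n_2,n_3)$ with $n_j=|C_j\setminus\bigcup_{i<j}C_i|$. The total of this configuration is $|C_1\cup C_2\cup C_3|$.

**Lemma 11.** *Two codes that are equal as functions represent the same configuration.*

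Suppose that the keys on all proper subsets of $T$ are available. The connectives $f_R$ can then run $\mathcal C$, using the non-selector atoms of $T$ as counter units. Once all but one of these atoms lie in counters, an unlock rule produces the key on $T$. Keys in turn give clauses like those of Example 1, namely the sets
$$E_d=\{v\mid v(p_i)\ne*\text{ for some }i\le d\}.$$

**Proposition 12.** *If $\mathcal C$ reaches total $n$, then $E_d$ is finitely representable in $\mathbf M_{\mathcal C}$ for $1\le d\le k+1+n$.*

The difficulty in the converse is that a truth table cannot check that its arguments are distinct atoms. A formula might use one atom several times and so fake a computation. The arguments $u_t$ prevent this at the first size for which no key exists. If the probe $x_t$ were redundant there, $u_t$ would itself be a key of that size.

**Proposition 13.** *Suppose that $\mathcal C$ does not reach total $n$. Let $V$ be a finite set of atoms, and let $\varphi$ be a formula of $\mathbf M_{\mathcal C}$ satisfied by every valuation that is $0$ on $V$. Then $\varphi$ is determined by $V$ together with at most $k+1+n$ further atoms.*

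Every satisfiable base of $\mathbf M_{\mathcal C}$ is satisfied by the all-$0$ valuation. Proposition 13 therefore applies to all its consequences, and this excludes infinite weakening. Let $w$ be the valuation that marks every atom.

**Theorem 14.** *The following are equivalent.*

1. *$\mathcal C$ is bounded.*
2. *$\mathbf M_{\mathcal C}$ is eviction-compatible.*
3. *In $\mathbf M_{\mathcal C}$ there is an eviction of $\{w\}$ from the empty base.*

*Moreover, if $\mathcal C$ reaches total $n$, then every such eviction mentions more than $n$ atoms.*

**Corollary 15.**

1. *For every fixed $m\ge5$, eviction-compatibility of $m$-valued matrices is $\Sigma^0_1$-complete.*
2. *It is undecidable whether a given matrix on $\{0,1,2,*,\bot\}$ admits an eviction of $\{w\}$ from the empty base.*
3. *Among the eviction-compatible matrices on these values, the least number of atoms in such an eviction is not bounded by any computable function of the size of the truth tables.*

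## 5 Related Work

The closest work is that of Guimarães, Ozaki, and Ribeiro (2023a). Their proofs for assertions and DL-Lite already derive eviction-compatibility from the absence of increasing sequences. Their negative results on reception exploit symbols that a finite base does not mention. Proposition 2 and Theorem 5 build on these two ideas. Later work settles compatibility for further description logic ontologies (Guimarães, Ozaki, and Ribeiro 2023b) and for concepts (Ozaki and Ribeiro 2026), and recovers it in several cases by restricting the input. Guerra and Wassermann (2018) prove uncomputability results for contraction in linear temporal logic. These studies examine particular logics, whereas here the logic is the input of a decision problem.

For finite matrices, equivalence and the existence of a valid formula are decidable by identifying atoms. Caleiro, Filipe, and Marcelino (2024) present these arguments and show that both problems become undecidable for non-deterministic truth tables. We use the same identification in Theorems 4 and 5. Our lower bound concerns ordinary deterministic tables.

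Undecidable properties of finite algebras include having a finite equational basis (McKenzie 1996), having certain partial near-unanimity terms (Maróti 2007), and having finite degree (Moore 2019). From this line of work we take the general plan of representing configurations by functions and instructions by operations, with an error value for improper applications. In those three constructions the universe grows with the machine. Ours stays fixed while the arities grow. The use of high-arity operations that become harmless when arguments are identified goes back to Yanov and Muchnik (1959).

## 6 Conclusion and Future Work

For logics given by finite truth tables, reception-compatibility can be tested whether the set of atoms is finite or infinite. Eviction-compatibility over infinitely many atoms is exactly as hard as the halting problem. Hence every decidable sufficient condition for it misses some compatible five-valued logic.

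We have not determined whether eviction-compatibility is decidable for three or four truth values. It is also open whether undecidability persists when all connectives are at most binary and the number of values may grow.

## References

Alchourrón, C. E.; Gärdenfors, P.; and Makinson, D. 1985. On the Logic of Theory Change: Partial Meet Contraction and Revision Functions. *Journal of Symbolic Logic*, 50(2): 510–530.

Caleiro, C.; Filipe, P.; and Marcelino, S. 2024. Equivalence of Finite Non-deterministic Logical Matrices Is Undecidable. arXiv:2412.14057.

Guerra, P. T.; and Wassermann, R. 2018. On the Uncomputability of Partial Meet Contraction for Linear-Time Temporal Logic. *South American Journal of Logic*, 4: 385–406.

Guimarães, R.; Ozaki, A.; and Ribeiro, J. S. 2023a. Finite Based Contraction and Expansion via Models. In *AAAI 2023*. arXiv:2303.03034.

Guimarães, R.; Ozaki, A.; and Ribeiro, J. S. 2023b. Eviction and Reception for Description Logic Ontologies (Preliminary Results). *CEUR Workshop Proceedings*, 3464.

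Maróti, M. 2007. On the (Un)decidability of a Near-Unanimity Term. *Algebra Universalis*, 57.

McKenzie, R. 1996. Tarski's Finite Basis Problem Is Undecidable. *International Journal of Algebra and Computation*, 6(1): 49–104.

Minsky, M. L. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Moore, M. 2019. Finite Degree Clones Are Undecidable. *Theoretical Computer Science*, 796. arXiv:1811.05056.

Ozaki, A.; and Ribeiro, J. S. 2026. Model Change for Description Logic Concepts. In *AAAI 2026*. arXiv:2603.05562.

Post, E. L. 1941. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.

Yanov, Yu. I.; and Muchnik, A. A. 1959. On the Existence of $k$-Valued Closed Classes without a Finite Basis. *Doklady Akademii Nauk SSSR*, 127: 44–46.

## A Proofs for Section 3

**Proof of Proposition 2.** Under the two conditions, the finitely representable subsets of any set of models form a non-empty family without infinite strictly increasing sequences. Such a family has a maximal member.

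Conversely, evicting all models requires $\emptyset\in\mathrm{FR}$. Suppose that $X_1\subsetneq X_2\subsetneq\cdots$ lie in $\mathrm{FR}$, and let $U$ be their union. By (F3), every finitely representable subset of $U$ is contained in some $X_i$, so it is not maximal. Hence the complement of $U$ cannot be evicted from the empty base. ∎

**Proof of Theorem 4.** By Proposition 2, it suffices to show that staircases of every length exist iff $\mathrm{FR}$ contains an infinite strictly increasing sequence.

Suppose that staircases of every length exist. Their sequences of model sets form an infinite tree under the prefix order, and this tree is finitely branching by (F1). König's lemma gives an infinite staircase $B_1\models B_2\models\cdots$. The valuation $\beta_{i+1}$ satisfies $B_{i+1}$. It does not satisfy $B_i$, because it agrees with $\alpha$ on $V_i$. So the model sets increase strictly.

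Conversely, take a sequence of bases with strictly increasing model sets, and let $U$ be the union of these sets. If $U$ were closed, it would be compact and hence equal to one of them. So some valuation $\alpha'\notin U$ lies in the closure of $U$. Put $V'_0=\emptyset$. For $i=1,2,\dots$ proceed as follows.

- Choose $\beta'_i\in U$ that agrees with $\alpha'$ on the finite set $V'_{i-1}$.
- Choose a base $B'_i$ of the sequence that is satisfied by $\beta'_i$ and, if $i>1$, comes after $B'_{i-1}$.
- Let $V'_i$ be $V'_{i-1}$ together with the atoms of $B'_i$.

For $p\in V'_i\setminus V'_{i-1}$ put $\rho(p)=q_{i,\alpha'(p),\beta'_i(p)}$, and define $\rho$ arbitrarily elsewhere. Then $\rho(V'_i)\subseteq V_i$. On $V'_i$ we have $\alpha\circ\rho=\alpha'$ and $\beta_i\circ\rho=\beta'_i$. By (F2), the bases $\rho(B'_1),\dots,\rho(B'_n)$ form a staircase for every $n$.

By (F2), an unsatisfiable base exists iff one exists over $\{p_1\}$. By (F1), this is decidable, and so is the existence of a staircase of any given length. Semi-decidability follows. ∎

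**Proof of Theorem 5.** *(2 ⇒ 1).* Let $V$ be the set of atoms of $B$. Every finitely representable superset of $\mathrm{Mod}(B)\cup\mathbb M$ is determined by $V$, so there are only finitely many. One of them is $\mathrm{Mod}(\emptyset)$. Hence a minimal one exists.

*(1 ⇒ 2).* Suppose that $B$ is over the finite set $V$ and entails $\varphi$. Suppose also that $v$ satisfies $\varphi$, that $v'$ does not, and that the two agree on $V$. Let $Y$ be the set of atoms of $\varphi$ outside $V$. Rename $Y$ to pairwise disjoint copies $Y_1,Y_2,\dots$ outside $V$, obtaining formulae $\varphi_1,\varphi_2,\dots$. By (F2), the set $\mathbb M=\bigcap_j\mathrm{Mod}(\varphi_j)$ contains $\mathrm{Mod}(B)$. It also contains a valuation $\hat v$ that agrees with $v$ on $V$ and copies $v$ on every $Y_j$.

Let $B'$ be any base with $\mathbb M\subseteq\mathrm{Mod}(B')$. Choose $j$ such that no atom of $Y_j$ occurs in $B'$, and change $\hat v$ on $Y_j$ so that it copies $v'$. The result satisfies $B'$ but not $\varphi_j$. Thus
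$$\mathbb M\subseteq\mathrm{Mod}(B'\cup\{\varphi_j\})\subsetneq\mathrm{Mod}(B'),$$
and there is no reception of $\mathbb M$ into $B$.

*(2 ⇔ 3).* Only one direction needs proof. Let $V,B,\varphi,v,v'$ violate condition 2 as above. Name the $|A|$ atoms of condition 3 as $r_a$ and the further atoms as $r_{a,b}$, for $a,b\in A$. Put $\rho(p)=r_{v(p)}$ for $p\in V$, and $\rho(p)=r_{v(p),v'(p)}$ otherwise. Then $\rho(B)$ is over the atoms $r_a$ and entails $\rho(\varphi)$.

Take two valuations that both send each $r_a$ to $a$, and that send each $r_{a,b}$ to $a$ and to $b$ respectively. Their compositions with $\rho$ are $v$ and $v'$, so exactly one of them satisfies $\rho(\varphi)$. Hence condition 3 fails.

Condition 3 is decidable by (F1). ∎

**Proof of Corollary 6.** An eviction-compatible matrix has an unsatisfiable base $B$, which entails an atom $p$ not occurring in it. As $\emptyset\ne D\ne A$, the formula $p$ is not determined by the atoms of $B$. Apply Theorem 5. ∎

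## B Proofs for Section 4

### B.1 Proofs for Subsection 4.1

**Proof of Theorem 7.** Suppose that the matrix is tame. Affine functions are closed under composition, and so are conjunctive ones. In both cases, every non-empty member of $\mathrm{FR}$ is the solution set of finitely many linear equations over $\mathrm{GF}(2)$. It is thus a coset of a subspace of finite codimension. A strict inclusion between such cosets lowers the codimension. By Proposition 2, the matrix is eviction-compatible iff it has an unsatisfiable base. In that case it is not reception-compatible, by Corollary 6.

Suppose instead that the tame matrix has no unsatisfiable base, and let $B\models\varphi$ with $B$ over $V$. The subspace belonging to $\mathrm{Mod}(B)$ contains every vector that vanishes on $V$. So does the subspace belonging to the larger coset $\mathrm{Mod}(\varphi)$. Hence $\varphi$ is determined by $V$, and Theorem 5 gives reception-compatibility.

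For matrices that are not tame, we use the following part of Post's (1941) classification. A clone of Boolean functions that is contained neither in the affine functions nor in the conjunctive functions contains $y\vee z$, or $x\wedge(y\vee z)$, or the majority function of $x,y,z$. In each case there is a formula $t(x,y,z)$ with $t(1,y,z)=y\vee z$.

Put $t_2=p_2$ and $t_{n+1}=t(p_1,t_n,p_{n+1})$. The base $\{p_1,t_n\}$ expresses $p_1\wedge(p_2\vee\dots\vee p_n)$, so Proposition 2 excludes eviction-compatibility. Moreover, $\{p_1,p_2\}$ entails $t_3$, which is not determined by $\{p_1,p_2\}$. So Theorem 5 excludes reception-compatibility.

Tameness can be read from the tables. The existence of an unsatisfiable base is decidable, as shown in the proof of Theorem 4. ∎

### B.2 Proofs for Subsection 4.2

**Proof of Lemma 11.** The $\subseteq$-minimal sets that a code maps to $2$ are the following:

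- the set $\{s_1,\dots,s_\ell\}$, which has size $\ell\ge5$;
- for each $p\in C_1\cup C_2\cup C_3$, the set $\{s_1,\dots,s_j,p\}$, where $j$ is least with $p\in C_j$. This set has size $j+1\le4$.

So $\ell$ is the largest size of a minimal set, and $n_j$ is the number of minimal sets of size $j+1$. ∎

**Proof of Proposition 12.** Say that a formula $\psi$ *defines* a function $F$ if $v(\psi)=F(\{p\mid v(p)=*\})$ for every valuation $v$. We show by induction on $|T|$ that the key on $T$ is definable whenever $|T|\le k+1+n$.

If $|T|\le k$, apply $\mathrm{any}$ to the atoms of $T$, padded with the constant $0$.

Let $|T|=k+1+n'$ with $0\le n'\le n$. A transition changes the total by at most one. So there is a computation from the initial configuration that ends with total $n'$ and never exceeds it. Fix selectors $s_1,\dots,s_k\in T$, and let $P$ be the set of the other $n'+1$ atoms of $T$.

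By *applying* a rule $R$ to a formula $y$, with an atom $p\in P$ and disjoint sets $Z_1,Z_2,Z_3\subseteq P\setminus\{p\}$, we mean forming the $f_R$-formula with last argument $y$ in which

- the probes $x_0,x_1,\dots,x_k$ are $p,s_1,\dots,s_k$;
- $z_j$ defines the key on $Z_j$, where $Z_0=P\setminus(\{p\}\cup Z_1\cup Z_2\cup Z_3)$;
- $u_t$ defines the key on $T\setminus\{x_t\}$.

These keys are definable by induction, and (R1) and (R2) hold under every valuation.

We define a code for each configuration of the computation. It will be a code on $T$ with the fixed selectors and with pairwise disjoint sets $C_1,C_2,C_3$. For the initial configuration, apply the start rule to $0$, with any $p$ and with $Z_1=Z_2=Z_3=\emptyset$. Given a formula $y$ for the current configuration, apply to it the rule of the next transition, with the following choices.

- For $\mathrm{inc}_j$ or $\mathrm{zero}_j$, take $p\in P\setminus(C_1\cup C_2\cup C_3)$ and $Z_i=C_i$. Such a $p$ exists because the total is at most $n'$. In the case of $\mathrm{zero}_j$ we have $C_j=\emptyset$.
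- For $\mathrm{dec}_j$, take $p\in C_j$ and $Z_i=C_i\setminus\{p\}$.

By Definition 8, (R3) holds under every valuation, and the new formula defines a code of the required form for the next configuration.

At the last configuration, exactly one atom $p\in P$ lies outside $C_1\cup C_2\cup C_3$. Apply the unlock rule of the current location with this $p$ and $Z_i=C_i$. Then $Z_0=\emptyset$, so (R3) holds, and the result defines the key on $T$. This completes the induction.

Now let $\kappa$ define the key on $\{p_1,\dots,p_d\}$. Put $\psi_0=\kappa$ and $\psi_i=\mathrm{miss}(p_i;\kappa,\psi_{i-1})$. Then $\psi_d$ has value $0$ if none of $p_1,\dots,p_d$ is marked, value $1$ if all are marked, and value $2$ otherwise. Hence $\mathrm{Mod}(\mathrm{ban}(\,;\psi_d))=E_d$. ∎

The remaining proofs use the following properties, which can be read from Definitions 8 and 9. Properties (P2) to (P4) concern the connectives other than the constants.

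**(P1)** No connective returns $*$. So a probe can have value $*$ only if it is an atom.

**(P2)** If a connective returns a value in $D$, then all its strict arguments are in $D$.

**(P3)** If no probe is $*$ and all strict arguments are $0$, then the result is $0$.

**(P4)** If the result is $0$, then no probe is $*$ and all strict arguments are $0$.

For $f_R$, (P3) and (P4) follow from (R2) and (R3). Indeed, $\mathrm{new}_R$ vanishes exactly when all the bits are $0$, and in that case $\mathrm{old}_R$ vanishes too.

The *skeleton* of a formula is the least set that contains the formula and all strict arguments of its members. By (P2), a valuation that satisfies a formula gives every member of its skeleton a value in $D$.

**Proof of Proposition 13.** Put $N=k+1+n$. The skeleton of $\varphi$ does not contain the constant $\bot$, since $\varphi$ is satisfiable. Nor does it contain an atom outside $V$, since that atom could be given the value $\bot$ while $V$ is sent to $0$.

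For $\psi$ in the skeleton of $\varphi$, let $S(\psi)$ be the set of atoms outside $V$ that are probes of some member of the skeleton of $\psi$. By (P1), the value of $\varphi$ depends only on the atoms in $V\cup S(\varphi)$. It remains to show that $|S(\varphi)|\le N$.

For a set $I$ of atoms, let $[\psi](I)$ be the value of $\psi$ under the valuation that marks $I\setminus V$ and sends all other atoms to $0$. This valuation satisfies $\varphi$. So $[\psi](I)\in D$ throughout the skeleton, and (R1)–(R3) hold at each $f_R$-formula of the skeleton. By (P1), (P3), (P4) and induction,
$$[\psi](I)=0\quad\text{iff}\quad I\cap S(\psi)=\emptyset.\tag{1}$$
In particular, the function $[\psi]$ determines $S(\psi)$. If $[\psi]$ never takes the value $2$, then it is the key on $S(\psi)$ and is not a code.

**Claim.** *For every $\psi$ in the skeleton of $\varphi$, either $|S(\psi)|<N$, or $|S(\psi)|=N$ and $[\psi]$ is a code that represents a reachable configuration.*

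We argue by induction on $\psi$.

- If $\psi$ is an atom of $V$ or the constant $0$, then $S(\psi)=\emptyset$.
- If $\psi$ is an $\mathrm{any}$-formula, then $|S(\psi)|\le k<N$.
- If $\psi=\mathrm{ban}(\,;y)$, then $[\psi]=[y]$, and the induction hypothesis applies.
- If $\psi=\mathrm{miss}(x;u,y)$, then $[\psi]$ and $[u]$ vanish on the same sets, so $S(\psi)=S(u)$. As $[u]$ never takes the value $2$, the induction hypothesis gives $|S(u)|<N$.

Finally, let $\psi=f_R(x_0,\dots,x_k;z_0,\dots,z_3,u_0,\dots,u_k,y)$. Put $T=S(\psi)$ and assume $|T|\ge N$. Let $X_t=\{x_t\}$ if $x_t$ is an atom outside $V$, and $X_t=\emptyset$ otherwise. Let $Z_j=S(z_j)$.

The bit $e_t$ says whether $I$ meets $X_t$. By (R1) and (1), the bit $z_j$ says whether $I$ meets $Z_j$. Since $\mathrm{new}_R$ vanishes exactly when all the bits do, (1) and (R2) give
$$T=\bigcup_tX_t\cup\bigcup_jZ_j,\qquad S(u_t)=\bigcup_{t'\ne t}X_{t'}\cup\bigcup_jZ_j.$$
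By (R2), $[u_t]$ never takes the value $2$, so $|S(u_t)|<N$ by induction. But $T=S(u_t)\cup X_t$ and $|X_t|\le1$. Hence $|T|=N$, and each $X_t$ is a singleton disjoint from $S(u_t)$. This means that $x_0,\dots,x_k$ are distinct atoms outside $V$, that none of them lies in any $Z_j$, and that
$$|Z_0\cup Z_1\cup Z_2\cup Z_3|=N-(k+1)=n.\tag{2}$$

Consequently, each entry $g_\ell[c]$ in Definition 8, viewed as a function of $I$, is a code on $T$ with selectors $x_1,\dots,x_k$. Its set $C_j$ is obtained from $c_j$ by reading $z_i$ as $Z_i$, $e_0$ as $\{x_0\}$, $0$ as $\emptyset$, and $\vee$ as $\cup$.

If $R$ is the start rule, then $[\psi]$ represents the initial configuration, as required. Otherwise, (R3) shows that $[y]$ is the code given by $\mathrm{old}_R$. Thus $S(y)=T$ has size $N$. By the induction hypothesis and Lemma 11, the configuration represented by this code is reachable. Three cases remain.

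- *The rule is for $\mathrm{inc}_j$ or $\mathrm{dec}_j$.* Since $x_0$ lies in no $Z_i$, adding it to the $j$-th set raises $n_j$ by one and leaves the other two counters unchanged. So the transition leads from the configuration of $[y]$ to that of $[\psi]$, which is therefore reachable.
- *The rule is for $\mathrm{zero}_j$.* The two codes have the same three sets, and the $j$-th is empty. Again the transition leads from the configuration of $[y]$ to that of $[\psi]$.
- *The rule is an unlock rule.* By (2), $[y]$ represents a configuration of total $n$. No such configuration is reachable, so this case cannot occur.

This proves the claim, and hence $|S(\varphi)|\le N$. ∎

To pass from Proposition 13 to compatibility, we need one combinatorial lemma. For a finite set $A$ and a set $P$ of atoms, call $X\subseteq A^P$ *$d$-local* if it is a finite intersection of sets that are each determined by at most $d$ atoms.

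**Lemma B.1.** *For fixed $d$, every increasing sequence $X_1\subseteq X_2\subseteq\cdots$ of $d$-local sets is eventually constant.*

*Proof.* We use induction on $d$, for all $P$ at once. For $d=0$, the only such sets are $\emptyset$ and $A^P$.

Let $d>0$. If all the $X_i$ are empty there is nothing to prove, so we may assume $X_1\ne\emptyset$. The set $X_1$ is determined by some finite $V$. Consider one of the sets $Y$ whose intersection is $X_i$, and let $U$ be a set of at most $d$ atoms that determines $Y$. Every valuation can be moved into $X_1\subseteq Y$ by changing it on $V$ alone. So if $U\cap V=\emptyset$, then $Y=A^P$ and $Y$ can be omitted. Otherwise $|U\setminus V|\le d-1$.

It follows that, for each $\delta\in A^V$, the sections $\{v\in A^{P\setminus V}\mid\delta\cup v\in X_i\}$ form an increasing sequence of $(d-1)$-local sets. Each of these finitely many sequences is eventually constant by induction. Hence so is the original sequence. ∎

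**Proof of Theorem 14.** *(1 ⇒ 2).* Choose a total $n$ that $\mathcal C$ does not reach. The base $\{\bot\}$ is unsatisfiable. By Proposition 2, it suffices to exclude an infinite sequence $\mathrm{Mod}(B_1)\subsetneq\mathrm{Mod}(B_2)\subsetneq\cdots$.

Dropping the first term if necessary, assume that $B_1$ is satisfiable. Then no formula of $B_1$ has the constant $\bot$ in its skeleton. By (P1) and (P3), the all-$0$ valuation gives every formula of $B_1$ the value $0$.

Let $V$ be the set of atoms of $B_1$. Every valuation that is $0$ on $V$ satisfies $B_1$, and hence every $B_i$. By Proposition 13, all the sets $\mathrm{Mod}(B_i)$ are $(|V|+k+1+n)$-local. This contradicts Lemma B.1.

*(2 ⇒ 3).* This holds by definition.

*(3 ⇒ 1), and the final assertion.* Let $B$ be an eviction of $\{w\}$ from the empty base, and let it mention $d$ atoms. Permutations of the atoms fix $w$, so we may assume that $B$ is over $\{p_1,\dots,p_d\}$. Since $w$ does not satisfy $B$,
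$$\mathrm{Mod}(B)\subseteq E_d\subsetneq E_{d+1},\qquad w\notin E_{d+1}.$$
By maximality, $E_{d+1}$ is not finitely representable. If $\mathcal C$ reaches total $n$, then Proposition 12 gives $d+1>k+1+n$, so $d>n$. In particular, $\mathcal C$ is bounded. ∎

**Proof of Corollary 15.** The halting problem for deterministic two-counter machines started with empty counters is $\Sigma^0_1$-complete (Minsky 1967). Given such a machine, obtain $\mathcal C$ by incrementing a third counter after each instruction. Then $\mathcal C$ is bounded iff the given machine halts, and the tables of $\mathbf M_{\mathcal C}$ are computable from it. Theorem 14 gives item 2 and the hardness in item 1 for $m=5$. Theorem 4 gives membership in $\Sigma^0_1$.

For $m>5$, add undesignated values that every connective treats as it treats $\bot$. The new set of models of a base is the inverse image of the old one under the surjection that replaces the added values by $\bot$. This preserves and reflects emptiness and inclusion. By Proposition 2, eviction-compatibility is unaffected.

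For item 3, suppose that the given machine halts after $t$ instructions. Then $\mathbf M_{\mathcal C}$ is eviction-compatible and $\mathcal C$ reaches a total of at least $t$. By Theorem 14, every eviction of $\{w\}$ from the empty base mentions more than $t$ atoms. A computable bound on the least such number would bound $t$, and so would decide the halting problem. ∎
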